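# Iterated-logarithm limits on the response function of saturating ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

The residual scaling of a ResNet can be tuned to maximize its response function, the derivative of the output kernel with respect to the input kernel. We determine how large this response can be made for two similar inputs. We consider infinitely wide networks at initialization, odd sigmoidal activations such as erf and tanh, and two inputs of equal variance and correlation $1-\varepsilon$. With one scaling parameter, the largest response over all depths and all values of the parameter has order $1/(\varepsilon\log(1/\varepsilon))$. Layer-dependent scalings raise it to order $1/(\varepsilon\log\log(1/\varepsilon))$ and no further. Each skip connection that is also given an adjustable positive weight iterates the logarithm once more. Thus $\log^*(1/\varepsilon)+O(1)$ such connections are necessary and sufficient to reach the absolute limit, which has order $1/\varepsilon$. For identity skip connections and bounded scalings we obtain the limiting response curve as $\varepsilon\to0$. Its height does not depend on the activation. Once the depth $L$ exceeds a constant times $\log^2(1/\varepsilon)$, the optimal scaling is asymptotic to an explicit multiple of $\log(1/\varepsilon)/\sqrt L$.

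## I. Introduction

Skip connections make very deep networks trainable [1], and scaling down the residual branch stabilizes their training [2]. Fischer, Dahmen and Helias [3] proposed choosing the residual scaling $\rho$ to maximize the output response $\chi^{\rm out}$, which measures how the output kernel reacts to a change of the input kernel. For the variance of one input they derived an approximate optimum proportional to $1/\sqrt L$. For the covariance of two inputs they found numerically the same depth dependence, with a prefactor that varies with the angle between the inputs. They left scaled skip connections for future work.

This raises the question of how much response tuning can produce. The question matters most for similar inputs, which are the hardest to tell apart. At correlation $1-\varepsilon$ the response is at most of order $1/\varepsilon$, because the output kernel is bounded and convex in the correlation. Chaotic feed-forward networks reach this order [4]. Saturating ResNets also amplify small differences without bound as the depth grows [5], so one might expect them to reach it too.

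We show that they do not, and we determine the shortfall. For the infinite-width kernel of two inputs of equal variance, and the sigmoidal activations of Section II A:

- we find the largest response, up to constant factors, for constant scalings, for arbitrary scalings, and for any number of rescaled skip connections (Theorem 1);
- we find the sharp constant, the optimal scaling and the limiting response curve as $\varepsilon\to0$, for bounded scalings and identity skip connections (Theorem 2);
- we deduce depth-independent limits on the resolution and spectral concentration of the kernel (Corollary 3).

Section II reduces the response to a scalar recursion. Section III states the results and proves Theorem 1. The appendices contain the Gaussian estimates, one elementary inequality and the proof of Theorem 2.

## II. Kernel dynamics of residual networks

### A. Network and response function

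We use the architecture of [3], with scalings $\rho_l\ge0$ that may depend on the layer:
$$
h^{(l)}=h^{(l-1)}+\rho_l\big[W^{(l)}\phi(h^{(l-1)})+b^{(l)}\big],\qquad y=W^{\rm out}\phi(h^{(L)})+b^{\rm out}.
$$
Here $h^{(0)}\in\mathbb R^N$ is a Gaussian linear readin of the input. Weights and biases are independent centered Gaussians with variances $\sigma_w^2/N>0$ and $\sigma_b^2\ge0$, and likewise in the readout. For $N\to\infty$ the kernel obeys [3]
$$
\begin{aligned}
K^{(l)}_{ij}&=K^{(l-1)}_{ij}+\rho_l^2\big[\sigma_w^2\langle\phi(h_i)\phi(h_j)\rangle_{\mathcal N(0,K^{(l-1)})}+\sigma_b^2\big],\\
K^{\rm out}_{ij}&=\sigma_{w,\rm out}^2\langle\phi(h_i)\phi(h_j)\rangle_{\mathcal N(0,K^{(L)})}+\sigma_{b,\rm out}^2 .
\end{aligned}\tag{1}
$$
All our results concern this recursion.

**Activation.** Throughout, $\phi$ is odd, nondecreasing and $C^2$, with $\phi(\pm\infty)=\pm1$ and $\phi'(0)>0$. We also assume that $\phi''$ is bounded and square integrable, and that $\tau^2:=\frac12\int x^2\phi'(x)\,dx<\infty$. Both erf and tanh qualify.

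**Stages.** A network with $r$ *stages* consists of $r$ consecutive, possibly empty, blocks of layers. Between two blocks the signal is multiplied by a positive constant of our choice. The network of [3] has one stage. A layer with skip weight $\gamma>0$ is an ordinary layer, with scaling $\rho_l/\gamma$, followed by multiplication by $\gamma$. Hence $r-1$ rescaled skip connections give $r$ stages.

**Response.** Take two inputs with $K^{(0)}_{11}=K^{(0)}_{22}=q_{\rm in}>0$ and $K^{(0)}_{12}=q_{\rm in}(1-\varepsilon)$, where $0<\varepsilon\le1$. Define
$$
\chi^{\rm out}=\frac{\partial K^{\rm out}_{12}}{\partial K^{(0)}_{12}},\qquad S=\frac{q_{\rm in}\,\varepsilon}{\sigma_{w,\rm out}^2}\,\chi^{\rm out}.
$$
This is the off-diagonal output response of [3] in its linear-response form. Their field-theoretic normalization differs by a constant factor. The normalized response $S$ is the change of the output kernel per unit of $\ln\varepsilon$.

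The letters $c,C$, and the constants implicit in $O(\cdot)$ and $\asymp$, are positive and depend only on $\phi,\sigma_w,\sigma_b,q_{\rm in}$.

### B. Variance, distance and gain

Put $\nu=\sigma_b^2/\sigma_w^2$ and $t_l=\sigma_w^2\rho_l^2$. For centered Gaussians $h_1,h_2$ with variance $q$ and covariance $q-d$, where $0<d\le q$, let
$$
G(q)=\langle\phi(h_1)^2\rangle+\nu,\qquad D(q,d)=\tfrac12\big\langle(\phi(h_1)-\phi(h_2))^2\big\rangle,\qquad E=\frac{d\,D'}{D},
$$
with $D'=\partial D/\partial d$.

**Lemma 1.** Define $\theta\in(0,\pi/2]$ by $\cos\theta=1-d/q$.

(a) $D$ is increasing and concave in $d$, so $0<E\le1$. Moreover $D\le\sqrt{d/q}$ and $D(q,q)=G(q)-\nu$. The function $G$ is nondecreasing and equals $1+\nu+O(q^{-1/2})$.

(b) $D/G\le(d/q)(1+C\sqrt q)$.

(c) We have
$$
D=\tfrac2\pi\theta\,\big(1+O(d^{-1/2})\big),\qquad dD'=\tfrac2\pi\tan\tfrac\theta2\,\big(1+O(d^{-1})\big),
$$
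$$
E=\frac{\tan(\theta/2)}{\theta}+O(d^{-1/2}),\qquad E\ge\tfrac12\big(1-\tau^2/d\big).
$$

(d) If $q\ge\min(1,q_{\rm in})$, then $D\asymp dD'\asymp d/\sqrt{q(1+d)}$ and $1-E\le Cd$.

The proof is in Appendix A. The lemma describes two regimes. For $d\ll1$ the function $D$ is nearly linear in $d$. For $1\ll d\ll q$ it behaves like a square root, and we call the distance *saturated*.

Within a stage, let $q_l=K^{(l)}_{11}$ and $d_l=K^{(l)}_{11}-K^{(l)}_{12}$. Then (1) becomes
$$
q_l=q_{l-1}+t_lG(q_{l-1}),\qquad d_l=d_{l-1}+t_lD(q_{l-1},d_{l-1}).\tag{2}
$$
We introduce the relative distance, the fractions of variance and distance that layer $l$ contributes, and the *gain*:
$$
\varepsilon_l=\frac{d_l}{q_l},\qquad w_l=1-\frac{q_{l-1}}{q_l},\qquad p_l=1-\frac{d_{l-1}}{d_l},\qquad g_l=\frac{\partial\ln\varepsilon_l}{\partial\ln\varepsilon_0}.
$$
With $D,G,E$ evaluated at layer $l-1$, Eq. (2) gives
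$$
\varepsilon_l=(1-w_l)\varepsilon_{l-1}+w_l\frac DG,\qquad p_l\varepsilon_l=w_l\frac DG,\qquad g_l=g_{l-1}\big[1-p_l(1-E)\big].\tag{3}
$$
In particular $\varepsilon_l\le1$, and $g_l$ is nonincreasing from $g_0=1$.

Rescaling the signal leaves the relative distance unchanged, and the variances do not depend on $\varepsilon$. Therefore
$$
S=(\text{product of the gains of all stages})\times dD'\big|_{\text{last layer}}.\tag{4}
$$
By Lemma 1(a), the last factor is at most the square root of the final relative distance. Hence $S\le1$ always.

We will use three telescoping bounds. If $x_l$ is positive and nondecreasing and $y_l=1-x_{l-1}/x_l$, then
$$
\sum_{l>m}y_lx_{l-1}^{-1/2}\le2x_m^{-1/2},\qquad\sum_{l\le n}y_lx_{l-1}^{1/2}\le3x_{n-1}^{1/2},\qquad\sum_{l\le n}y_lx_{l-1}\le x_n.\tag{5}
$$
The first two follow from $y_l\le2(1-\sqrt{x_{l-1}/x_l})$, using $y_n\le1$ for the last term of the second sum. The third follows from $y_lx_{l-1}\le x_l-x_{l-1}$.

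## III. Limits of signal propagation and optimal scaling

### A. Each rescaling gains one logarithm

Let $f(x)=1+\ln x$, and define
$$
\ell_1=f(1/\varepsilon),\qquad\ell_{k+1}=f(\ell_k).
$$
Then $\ell_k\ge1$. It differs from the $k$-fold logarithm of $1/\varepsilon$ by at most $2$ as long as the latter is at least $1$.

Let $S_r^{\rm free}(\varepsilon)$ be the supremum of $S$ over all networks with $r$ stages, of any depth and with any scalings. Let $S_r^{\rm const}(\varepsilon)$ be the supremum when $\rho_l$ is constant within each stage. The network may be chosen with knowledge of $\varepsilon$, but is held fixed in the derivative.

**Theorem 1.** *For all $\varepsilon\in(0,1]$ and $r\ge1$,*
$$
\frac c{\ell_r}\le S_r^{\rm const}(\varepsilon)\le\frac C{\ell_r},\qquad\qquad\frac c{\ell_{r+1}}\le S_r^{\rm free}(\varepsilon)\le\frac C{\ell_{r+1}},
$$
*with constants independent of $\varepsilon$ and $r$. The first upper bound holds whenever the scalings of the last stage are nonincreasing. Networks with at most $C\ell_1$ layers attain the lower bounds.*

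The case $r=1$ gives the two orders stated in the abstract. Let $\log^*x$ count the logarithms needed to bring $x$ down to at most $1$. Since the constants do not depend on $r$, the least number of stages that achieves a given sufficiently small constant value of $S$ is $\log^*(1/\varepsilon)+O(1)$. The $O(1)$ depends on that value.

The mechanism is as follows. While $d\ll1$, the distance grows without loss of gain, but the variance grows too. When $d$ reaches $1$, the relative distance is still only of order $1/\ell_1^2$ at best. The remaining growth takes place in the saturated regime, where it costs gain. A rescaling returns the signal to the linear regime, with $\ell_1$ replaced by a multiple of $\ell_2$.

### B. Saturation bounds the gain of a stage

We consider one stage of $L$ layers with an arbitrary initial variance $q_0>0$. No constant in this subsection depends on $q_0$. Put $A=\max(1,1/G(1))$, so that $D/G\le A\sqrt{d/q}$ for $q\ge1$.

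Appendix B proves the following inequality.

**Lemma 2.** *If $u,u'>0$, $p\in[0,1]$ and $u'^2\ge\max\{(1-p)u^2,\,pu\}$, then $\ln(1+u')\ge(1-p/2)\ln(1+u)$.*

It gives a bound on the gain that holds for arbitrarily large steps.

**Lemma 3.** *Suppose that $d_m\ge1$ and that $w_l\le w$ for $m<l\le L$, where $0<w\le1$. With $a=Aw$,*
$$
g_L\le C\,\frac{\ln(1+a/\sqrt{\varepsilon_L})}{\ln(1+a/\sqrt{\varepsilon_m})}.\tag{6}
$$

*Proof.* By Lemma 1(d), there is a constant $\varepsilon_*>0$ such that $D/G\ge2d/q$ whenever $d\ge1$ and $d/q<\varepsilon_*$. Let $n\ge m$ be the first index with $\varepsilon_n\ge\varepsilon_*$, or $n=L$ if there is none. For $m<l\le n$, Eq. (3) gives
$$
\varepsilon_l-\varepsilon_{l-1}\ge\tfrac12w_lD/G=\tfrac12p_l\varepsilon_l\ge\tfrac12p_l\varepsilon_{l-1}.
$$
Summing over these layers yields $\sum p_l\varepsilon_{l-1}\le2$. By (5), also $\sum p_ld_{l-1}^{-1/2}\le2$. Lemma 1(c) gives $E\le\frac12+C(\varepsilon_{l-1}+d_{l-1}^{-1/2})$. Inserting this into (3), we obtain
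$$
g_n\le C\prod_{m<l\le n}(1-p_l/2).
$$

Put $u_l=a/\sqrt{\varepsilon_l}$. By (3), $(1-p_l)\varepsilon_l\le\varepsilon_{l-1}$ and $p_l\varepsilon_l\le a\sqrt{\varepsilon_{l-1}}$. Equivalently,
$$
u_l^2\ge(1-p_l)u_{l-1}^2,\qquad u_l^2\ge p_lu_{l-1}.
$$
Lemma 2 now gives $g_n\le C\ln(1+u_n)/\ln(1+u_m)$. If $n<L$, then $g_L\le g_n$ and $u_n\le u_L/\sqrt{\varepsilon_*}$, and (6) follows. ∎

**Proposition 4.** *Let $\Lambda=f(1/\varepsilon_0)$ and $\Lambda'=f(1/\varepsilon_L)$. Every stage satisfies*
$$
g_L\le C\Lambda'/f(\Lambda).\tag{7}
$$
*If its scalings are nonincreasing, it also satisfies*
$$
g_L\sqrt{\varepsilon_L}\le C/\Lambda.\tag{8}
$$

*Proof.* Since $g_L\le1$, we may assume that $\Lambda$ exceeds a large constant. Lemma 1(b), (3) and (5) give, for $n\ge1$,
$$
\ln\frac{\varepsilon_n}{\varepsilon_0}\le\sum_{l\le n}\ln\big(1+Cw_l\sqrt{q_{l-1}}\big)\le C\sqrt{q_{n-1}}.\tag{9}
$$

Suppose first that $d_L<1$. Then $q_L<1/\varepsilon_L$, so (9) gives $\Lambda\le\Lambda'+C\varepsilon_L^{-1/2}\le C\varepsilon_L^{-1/2}$. This implies (8). Taking logarithms gives $f(\Lambda)\le C\Lambda'$, and hence (7).

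Otherwise let $m$ be the first index with $d_m\ge1$. If $\varepsilon_m\le\sqrt{\varepsilon_0}$, then (6) with $w=1$ gives $g_L\le C\Lambda'/\Lambda$. Both claims follow, since $\Lambda'\sqrt{\varepsilon_L}\le C$.

There remains the case $\varepsilon_m>\sqrt{\varepsilon_0}$, in which $m\ge1$. Put $Q=\sqrt{q_{m-1}}$. By (9), $Q\ge c\Lambda\ge1$. Let $w\in(0,1]$ bound $w_l$ for all $l\ge m$, and let $a=Aw$. Since $\varepsilon_{m-1}<Q^{-2}$,
$$
\varepsilon_m\le\varepsilon_{m-1}+a\sqrt{\varepsilon_{m-1}}\le(1+aQ)/Q^2.
$$
Using $1+x/\sqrt{1+x}\ge\sqrt{1+x}$ with $x=aQ$ in (6), we get
$$
g_L\le C\,\frac{\ln(1+a/\sqrt{\varepsilon_L})}{\ln(1+aQ)}.\tag{10}
$$
The choice $w=1$ proves (7).

Now let the scalings be nonincreasing. Let $j\le m-1$ be the first index with $q_j\ge1$, and put $k=m-j$. For $l>j$ we have $q_l\ge(l-j)t_lG(1)$, so $w_l\le C/(l-j)$. We may therefore take $a\asymp1/k$ in (10).

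In (9) with $n=m$, the layers $l\le j$ contribute at most $C$. Jensen's inequality and (5), applied to the other $k$ layers, give
$$
\tfrac12\ln(1/\varepsilon_0)\le C+k\ln(1+CQ/k).
$$
Hence $\ln(1+aQ)\ge c\,a\Lambda$. The numerator of (10) is at most $a/\sqrt{\varepsilon_L}$, which proves (8). ∎

**Upper bounds in Theorem 1.** Let $\Lambda_k$ be $f$ of the inverse relative distance after $k$ stages, so that $\Lambda_0=\ell_1$. Let $P_k\le1$ be the product of the gains of these stages. Write $B\ge1$ for the constant in (7), and fix $H\ge1$ with $H\ge B(1+\ln H)$. We claim that
$$
P_k\le H\Lambda_k/\ell_{k+1}\qquad\text{for all }k.\tag{11}
$$
This is clear for $k=0$. Assume it for $k$, and put $y=\max(1,\ell_{k+1}/H)$. Then $P_k\le\min(1,\Lambda_k/y)$. Both $f(x)$ and $x/f(x)$ are nondecreasing on $[1,\infty)$, so
$$
P_{k+1}\le B\Lambda_{k+1}\frac{\min(1,\Lambda_k/y)}{f(\Lambda_k)}\le\frac{B\Lambda_{k+1}}{f(y)}.
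$$
Finally, $f(y)\ge\max(1,\ell_{k+2}-\ln H)\ge\ell_{k+2}/(1+\ln H)$. This proves (11) for $k+1$.

Equations (4) and (11) give $S\le H\Lambda_r\exp((1-\Lambda_r)/2)/\ell_{r+1}\le C/\ell_{r+1}$. If the last stage has nonincreasing scalings, then (4), (8) and (11) give $S\le CP_{r-1}/\Lambda_{r-1}\le C/\ell_r$. ∎

### C. Networks that attain the bounds

Consider a stage that starts at variance $q_0=q_{\rm in}$. By Lemma 1(d), each factor $1-p_l(1-E)$ in (3) is at least $E\ge c$. Its logarithm is therefore at least $-Cp_l(1-E)\ge-Cp_ld_{l-1}$. By (5),
$$
g_l\ge\exp(-Cd_l).\tag{12}
$$
Put $d_*=\max(1,4\tau^2)$.

**Lemma 5.** *Let $q_0=q_{\rm in}$, $\Lambda=f(1/\varepsilon_0)$ and $d_0<\hat d\le d_*$. There is a stage of $m=\lceil\Lambda\rceil$ layers with constant scaling for which $d_m=\hat d$ and $q_m\le C\Lambda^2$.*

*Proof.* As the common value $t$ of the $t_l$ runs from $0$ to $\infty$, the distance $d_m$ varies continuously from $d_0$ to $\infty$. Choose $t$ with $d_m=\hat d$. Lemma 1(d) gives
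$$
m\ln(1+ct/\sqrt{q_m})\le\ln(\hat d/d_0)\le Cm,
$$
so $t\le C\sqrt{q_m}$. Then $q_m\le q_{\rm in}+Cmt\le q_{\rm in}+Cm\sqrt{q_m}$, which proves the claim. ∎

**Lower bounds in Theorem 1.** Fix a large constant $\Lambda_*$, and define $\Lambda_k$ as above.

*The first $r-1$ stages.* If $\Lambda_{k-1}<\Lambda_*$, leave stage $k$ empty. Otherwise use Lemma 5 with $\hat d=1/\Lambda_{k-1}$, and then rescale the variance to $q_{\rm in}$. The new relative distance is at least $c\Lambda_{k-1}^{-3}$. For large $\Lambda_*$ this gives
$$
\Lambda_k\le4f(\Lambda_{k-1})\le\Lambda_{k-1}/2.
$$
The values $\hat d$ thus sum to at most $2/\Lambda_*$, and (12) gives $P_{r-1}\ge c$. Choose $H'\ge\Lambda_*$ with $H'\ge4(1+\ln H')$. Induction gives $\Lambda_k\le H'\ell_{k+1}$. In particular $\Lambda:=\Lambda_{r-1}\le C\ell_r$.

*The last stage, with constant scaling.* If $\Lambda<\Lambda_*$, leave it empty. Then $S\ge c$ by Lemma 1(d), which suffices for both bounds. Otherwise use Lemma 5 with $\hat d=d_*$. By (4), (12) and Lemma 1(d),
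$$
S\ge c/\sqrt{q_m}\ge c/\Lambda\ge c/\ell_r.
$$

*The last stage, with arbitrary scalings.* Append to this stage $k$ layers that each double the variance, so that $w_l=\frac12$. Concavity gives $D\ge(d/q)(G-\nu)$, so each of these layers multiplies $d$ by at least $1+c$. Each also multiplies the gain by at least $E\ge\frac12(1-\tau^2/d)$. Since $d_m\ge4\tau^2$, it follows that $g_{m+k}\ge c\,2^{-k}$.

By (3) and Lemma 1(d), $\varepsilon_l\ge c_1\sqrt{\varepsilon_{l-1}}$ for a constant $c_1\le1$. Hence
$$
\varepsilon_{m+k}\ge c_1^2\,\varepsilon_m^{\,2^{-k}}.
$$
Take the least $k$ with $2^k\ge f(1/\varepsilon_m)$. Then $\varepsilon_{m+k}\ge c$. Since $\varepsilon_m\ge c/\Lambda^2$, also $2^k\le Cf(\Lambda)$. Equation (4) gives $S\ge c/f(\Lambda)\ge c/\ell_{r+1}$.

The lengths of the nonempty stages decrease geometrically, so both networks have $O(\ell_1)$ layers. ∎

### D. Optimal scaling of the residual branch for similar inputs

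For identity skip connections and bounded scalings, the response can be computed to leading order. Write $\Lambda=\ell_1$ and
$$
\kappa=\frac1{\sqrt{2\pi}}\int\phi'(x)^2dx,\qquad\beta=\frac2{\pi(1+\nu)},\qquad T=\sigma_w^2\sum_{l=1}^L\rho_l^2,\qquad T_*=\frac{(1+\nu)\Lambda^2}{4\kappa^2}.
$$
Let $\Theta$ solve
$$
\Theta'(s)=v(\Theta(s)),\qquad\Theta(0)=0,\qquad v(\theta)=\frac{\beta\theta}{\sin\theta}-\tan\frac\theta2 .
$$
Appendix C shows that $v(\Theta(s))$ decreases strictly from $\beta$ to $0$.

**Theorem 2.** *Fix $\bar\rho>0$. Consider any sequence of one-stage networks with all $\rho_l\le\bar\rho$, along which $\varepsilon\to0$ and $T/T_*\to x\in[0,\infty]$. Then*
$$
\limsup\Lambda S\le\frac{4\beta}\pi=\frac8{\pi^2(1+\nu)},
$$
*and for $x\ne1$,*
$$
\Lambda S\longrightarrow\begin{cases}\dfrac4\pi\,v\big(\Theta(\ln x)\big),&1<x<\infty,\\[2mm]0,&x<1\text{ or }x=\infty.\end{cases}
$$
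*In particular, suppose that $\varepsilon\to0$ and $L\ge2T_*/(\sigma_w\bar\rho)^2$. Then every constant scaling $\rho^*$ that maximizes the response over $[0,\bar\rho]$ satisfies*
$$
\rho^*\sim\frac{\sqrt{\sigma_w^2+\sigma_b^2}}{2\kappa\,\sigma_w^2}\,\frac{\ln(1/\varepsilon)}{\sqrt L},\qquad\chi^{\rm out}(\rho^*)\sim\frac8{\pi^2}\,\frac{\sigma_w^2}{\sigma_w^2+\sigma_b^2}\,\frac{\sigma_{w,\rm out}^2}{q_{\rm in}\,\varepsilon\ln(1/\varepsilon)}.
$$

For erf, $\kappa=2/\pi$. The theorem proves the $1/\sqrt L$ law of [3] for similar inputs and gives the dependence of its prefactor on the angle. The activation affects the position of the maximum but not its limiting height. No uniformly bounded schedule improves on a constant scaling to leading order.

The limiting curve jumps at the optimum. A scaling that is too large by a fixed factor loses a constant factor of response. One that is too small by a fixed factor loses a power of $\varepsilon$, by (C1) below.

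### E. Behavior across all distances

Let $z=1-\varepsilon$. Mehler's formula, applied layer by layer, gives [4, 6]
$$
K_{12}^{\rm out}=\sigma_{b,\rm out}^2+\sigma_{w,\rm out}^2\sum_{k\ge0}\mu_kz^k,\qquad\mu_k\ge0,\qquad\sum_k\mu_k\le1.
$$
The coefficient $\mu_k$ is the prior variance carried by degree $k$.

**Corollary 3.** *A one-stage network with nonincreasing scalings, of any depth, satisfies*
$$
\big|K^{\rm out}_{12}(\varepsilon)-K^{\rm out}_{12}(\varepsilon')\big|\le C\sigma_{w,\rm out}^2\left|\ln\frac{\ell_1(\varepsilon)}{\ell_1(\varepsilon')}\right|,\qquad\sum_{k=n}^{2n}\mu_k\le\frac C{\ln n}
$$
*for $\varepsilon,\varepsilon'\in(0,1]$ and $n\ge2$. With $r$ stages and arbitrary scalings, the sum is at most $C/\ell_{r+1}(1/n)$.*

*Proof.* For the first bound, integrate $S\le C/\ell_1$ with respect to $\ln\varepsilon$. For the others, note that at $\varepsilon=1/n$,
$$
S=\frac1n\sum_kk\mu_k(1-1/n)^{k-1}\ge\frac1{16}\sum_{k=n}^{2n}\mu_k,
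$$
and apply Theorem 1. ∎

Thus, with a single scaling parameter, pairs at distances $\varepsilon$ and $\varepsilon^{1+o(1)}$ receive asymptotically equal output covariances as $\varepsilon\to0$, at every depth.

The low peak comes with a broad range of sensitivity. Every network has $\int S\,d\Lambda\le1$, so none can keep $S$ above $1/\Lambda_0$ throughout $\Lambda_0\le\Lambda\le2\Lambda_0$. Take one stage with bounded scalings, and let $T$ be twice the value of $T_*$ at $\Lambda=2\Lambda_0$. Then $T/T_*\in[2,8]$ on this range, and Theorem 2 gives $S\ge c/\Lambda_0$ throughout it for large $\Lambda_0$. For the worst pair in such a range, the network of [3] is therefore optimal up to a constant factor.

## IV. Discussion

With identity skip connections, every layer that separates two inputs also increases their variance, and this drives the activation into saturation. The resulting loss of response cannot be removed by depth or by the residual scalings. A constant scaling already reaches the best order among nonincreasing schedules. Scalings that increase in the last layers gain one logarithm. Further gains require rescaling the signal itself.

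**Limitations.** The results concern the infinite-width kernel at initialization, and the off-diagonal response of inputs with equal variance and nonnegative correlation. They do not cover the diagonal response, finite-width fluctuations, trained networks, or unbounded or oscillating activations. The constants in Theorem 1 are not optimized, and iterated logarithms grow slowly, so its higher levels separate only at extremely small distances. Theorem 2 is asymptotic and says nothing about uniqueness of the maximum at fixed $\varepsilon$.

**Related works.** The closest result besides [3] is due to Yang and Schoenholz [5]. For closely related tanh ResNets they showed that mean-field gradients grow like $\exp(\Theta(\sqrt L))$, and that the correlation of a fixed pair converges polynomially. Doshi, He and Gromov [7] studied Jacobian growth with scaled skip connections. The two laws of [5] describe the two ends of Theorem 2: $\kappa$ is the gradient growth constant, and $v$ is the correlation dynamics in logarithmic depth. The maximal response lies at the crossover between them, which neither limit controls. Work on stable scalings [8, 9] treats the complementary regime of bounded $T$.

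Liang and Tran-Bach [4] identified compositional kernels with generating functions of branching processes. For chaotic feed-forward networks, under a moment condition, they proved that the kernel changes by order one across a bounded range of $\ln\varepsilon$. Their residual variant keeps the variance fixed, which amounts to rescaling at every layer. Di Lillo et al. [10] classified the depth dependence of feed-forward spectra. Everett [11] studied how growth and rescaling of the residual stream affect Jacobian rank.

The square-root growth of distances under a step nonlinearity is classical [12]. The halving of $\ln(1/\varepsilon_l)$ in Section III C is the mechanism of Darling's theorem on branching processes with infinite mean [13]. To our knowledge, bounds on the response that hold for all depths and schedules, the hierarchy of Theorem 1, and the crossover of Theorem 2 have not appeared before.

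**Outlook.** It would be interesting to know whether the neural tangent kernel obeys the same hierarchy, and how much of it survives at a fixed finite width.

## Appendix A: Gaussian estimates

**Proof of Lemma 1.** The Hermite expansion writes $\langle\phi(h_1)\phi(h_2)\rangle$ as a power series in $1-d/q$ with nonnegative coefficients and no constant term. This gives monotonicity, concavity and $D(q,q)=G-\nu$. The function $G$ is nondecreasing because $\phi^2$ is nondecreasing in $|x|$.

Let $\xi,\xi'$ be independent with density $\phi'/2$. This density is bounded, being Lipschitz and integrable, and it has variance $\tau^2$. Price's theorem [14] states that $D'=\langle\phi'(h_1)\phi'(h_2)\rangle$. Writing out the Gaussian density gives
$$
D'=\frac{2M}{\pi\sqrt{d(2q-d)}}=\frac2\pi M\,\frac{\partial\theta}{\partial d},\qquad M=\Big\langle\exp\Big(-\frac{(\xi+\xi')^2}{4(2q-d)}-\frac{(\xi-\xi')^2}{4d}\Big)\Big\rangle.\tag{A1}
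$$
Since $2q-d\ge d$, we have $1-\tau^2/d\le M\le1$. Integration yields
$$
0\le\frac2\pi\theta-D\le\frac2{\pi\sqrt q}\int_0^\infty\min\Big(1,\frac{\tau^2}u\Big)\frac{du}{\sqrt u}=\frac{8\tau}{\pi\sqrt q}.
$$
Together with $\sqrt{2d/q}\le\theta\le\frac\pi2\sqrt{d/q}$, this completes (a) and gives the first estimate in (c). The rest of (c) follows from $dD'=\frac2\pi M\tan(\theta/2)$, $\tan(\theta/2)\ge\theta/2$ and $0<E\le1$.

For (d), boundedness of the density gives $M\le C\min(1,\sqrt d)$. The density is also bounded below on an interval around $0$. Restricting both variables to that interval, with $|\xi-\xi'|\le\sqrt d$, gives the matching lower bound. Thus $D'\asymp1/\sqrt{q(1+d)}$, and integration gives the estimate for $D$.

The Hermite expansion of $\phi'$, together with $1-z^k\le k(1-z)$, gives
$$
D'(q,0)-D'(q,d)\le d\,\langle\phi''(h_1)^2\rangle\le Cd/\sqrt q.
$$
Concavity gives $E\ge D'(q,d)/D'(q,0)$. Hence $1-E\le Cd$.

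For (b), concavity gives $D\le d\langle\phi'^2\rangle$, so it suffices to show that $q\langle\phi'^2\rangle/\langle\phi^2\rangle\le1+C\sqrt q$. For $q\ge1$ this follows from (d). For $q\le1$, Taylor's theorem shows that $\langle\phi'^2\rangle$ and $\langle\phi^2\rangle/q$ both equal $\phi'(0)^2+O(\sqrt q)$. The latter is also bounded below by a positive constant. ∎

**The crossover function.** Define $\psi$ by $\psi(0)=0$ and
$$
\psi'(d)=\frac{\sqrt2}{\pi\sqrt d}\,M_\infty(d),\qquad M_\infty(d)=\big\langle e^{-(\xi-\xi')^2/4d}\big\rangle\asymp\min(1,\sqrt d).
$$
Since
$$
0\le M_\infty-M\le q^{-1}\big\langle\xi^2e^{-(\xi-\xi')^2/4d}\big\rangle\le Cq^{-1}\min(1,\sqrt d),
$$
Eq. (A1) gives
$$
\sqrt q\,D'=\psi'(d)\Big(1+O\Big(\frac{1+d}q\Big)\Big),\qquad\sqrt q\,D=\psi(d)\Big(1+O\Big(\frac{1+d}q\Big)\Big).\tag{A2}
$$
Letting $q\to\infty$ shows that $\psi$ is concave. The density of $\xi-\xi'$ at zero is $\frac14\int\phi'^2$, so $\psi'(0)=\kappa$. Finally, $\sqrt d\,\psi'(d)$ increases to $\sqrt2/\pi$. Therefore
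$$
\psi\psi'\le\frac4{\pi^2},\qquad\psi(d)\sim\frac{2\sqrt2}\pi\sqrt d\quad(d\to\infty).\tag{A3}
$$

## Appendix B: Proof of Lemma 2

The two lower bounds on $u'^2$ agree at $p_*=u/(1+u)$. For $p\ge p_*$ we have $u'\ge u\sqrt{1-p_*}$, and the right side of the claim decreases in $p$. It therefore suffices to prove
$$
\ln\big(1+u\sqrt{1-p}\big)\ge(1-p/2)\ln(1+u)\qquad(0\le p\le p_*).
$$
The left side is concave in $p$ and equality holds at $p=0$. So only $p=p_*$ needs to be checked.

With $z=(1+u)^{-1/2}$ and $y=z(1-z)$, that case reads $\ln(1+y)\ge-z^2\ln z$. We have
$$
\sqrt z\,\Big(1+\frac y2\Big)\le\Big(1-\frac{1-z}2\Big)\Big(1+\frac{1-z}2\Big)\le1.
$$
The standard bounds $\ln(1+y)\ge y/(1+y/2)$ and $-\ln z\le(1-z)/\sqrt z$ now give
$$
\ln(1+y)\ge y\sqrt z\ge-z^2\ln z.\qquad∎
$$

## Appendix C: Proof of Theorem 2

Constants may now also depend on $\bar\rho$. All error terms are uniform in the depth and the scalings. Put
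$$
q_*=(1+\nu)T_*=\Big(\frac{(1+\nu)\Lambda}{2\kappa}\Big)^2.
$$
Lemma 1(a) and (2) give $q_L=(1+\nu)T+O(1+\sqrt T)$, so $q_L/q_*\to x$.

Continue the network beyond layer $L$ with scaling $\bar\rho$. This does not affect earlier layers. Let $k$ be the first index with $d_k\ge1/\Lambda$, and $n$ the first with $d_n\ge\Lambda$. We treat the three resulting ranges of layers in turn.

### Linear regime: $l\le k$

Lemma 1(d) gives $d_k\le C/\Lambda$, so $g_k\to1$ by (12). By (2), (A2) and the estimate for $G$,
$$
\ln\frac{d_l}{d_{l-1}}=\frac{\kappa t_l}{\sqrt{q_{l-1}}}\big(1+o(1)+O(q_{l-1}^{-1/2})\big),
$$
$$
\sqrt{q_l}-\sqrt{q_{l-1}}=\frac{(1+\nu)t_l}{2\sqrt{q_{l-1}}}\big(1+O(q_{l-1}^{-1/2})\big).
$$
Also $t_l/q_{l-1}\le C\ln(q_l/q_{l-1})$. Summation gives
$$
\ln d_l=-\Lambda+(1+o(1))\,\Lambda\sqrt{q_l/q_*}+O(1+|\ln q_l|).\tag{C1}
$$
In particular $q_k\sim q_*$.

Suppose that $L\le k$. Then $S\le Cd_L/\sqrt{q_L}$. If $q_L\ge q_*/4$, this is $O(\Lambda^{-2})$. Otherwise (C1) gives $d_L\le\varepsilon^{1/2-o(1)}$. In both cases $\Lambda S\to0$. This covers $x<1$.

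### Crossover: $k<l\le n$

Here $q_{l-1}\ge c\Lambda^2$ and $d_{l-1}<\Lambda$. Lemma 1(d) and (3) give $p_l\le C/\Lambda$ and $w_l\le Cp_l\Lambda^{-1/2}$. Hence $d_n\sim\Lambda$ and
$$
\sum p_l\le\ln(d_n/d_k)\le C\ln\Lambda.
$$
It follows that $\sum w_l\to0$, so $q_l\sim q_*$ throughout this range.

Let $E_\infty(d)=d\psi'(d)/\psi(d)$. By (3) and (A2),
$$
\ln\frac{g_l}{g_{l-1}}=-p_l\big(1-E_\infty(d_{l-1})\big)+O(p_l/\Lambda).
$$
The function $\psi$ is concave and $\sqrt d\,\psi'$ is increasing. So each of $d$, $\psi$ and $\psi'$ changes by a factor $1+O(p_l)$ during the step. The derivative of $\ln(\psi(d)/d)$ with respect to $\ln d$ is $E_\infty-1$. Therefore $\ln(\psi(d)/d)$ has the same increment as $\ln g$, up to $O(p_l/\Lambda)$. These errors sum to $o(1)$, and so
$$
g_l\sim\frac{\psi(d_l)}{\kappa d_l}\qquad(k\le l\le n).\tag{C2}
$$
If $k\le L\le n$, then (4), (A2) and (A3) give
$$
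S\sim\frac{\psi(d_L)\psi'(d_L)}{\kappa\sqrt{q_*}}\le\frac4{\pi^2\kappa\sqrt{q_*}}=\frac{4\beta}{\pi\Lambda}.
$$

### Saturated regime: $l>n$

Put $\theta_l=\arccos(1-\varepsilon_l)$ and $Z_l=g_l\tan(\theta_l/2)$. By (C2) and (A3),
$$
\theta_n\to0,\qquad Z_n\sim\frac2{\pi\kappa\sqrt{q_*}}=\frac{2\beta}\Lambda.\tag{C3}
$$
For $L\ge n$, Eq. (4) and Lemma 1(c) give $S\sim\frac2\pi Z_L$.

Let $\zeta_l=p_ld_{l-1}^{-1/2}$. By (5), $\sum_{l>n}\zeta_l\le2\Lambda^{-1/2}$. Errors of size $O(\zeta_l)$ per layer are thus negligible at every depth.

Write $\theta=\theta_{l-1}$. Since $t_l$ is bounded, both $p_l$ and $w_l$ are $O(1/d_{l-1})$. Equation (3) and Lemma 1(c) then give $w_l\le Cp_l$ and
$$
p_l=w_l\frac{\beta\theta}{1-\cos\theta}+O(\zeta_l),\qquad\ln\frac{\varepsilon_l}{\varepsilon_{l-1}}=p_l-w_l+O(\zeta_l),
$$
$$
\ln\frac{g_l}{g_{l-1}}=-p_l\Big(1-\frac{\tan(\theta/2)}\theta\Big)+O(\zeta_l).
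$$
As functions of the logarithm of the relative distance, $\theta$ and $\ln\tan(\theta/2)$ have derivatives $\tan(\theta/2)$ and $1/(1+\cos\theta)$. Their second derivatives are bounded. Substituting, we obtain
$$
\theta_l-\theta_{l-1}=w_l\,v(\theta)+O(\zeta_l),\qquad\ln\frac{Z_l}{Z_{l-1}}=w_l\,v'(\theta)+O(\zeta_l),\tag{C4}
$$
where
$$
v'(\theta)=\frac1{1+\cos\theta}\Big[\beta\,\frac{\sin\theta-\theta\cos\theta}{1-\cos\theta}-1\Big].
$$

The inner fraction equals $\int_0^\theta u\sin u\,du\big/\int_0^\theta\sin u\,du$. It increases with $\theta$ and equals $1$ at $\pi/2$. Hence $v'\le-(1-\beta)/2<0$ on $[0,\pi/2]$. Also $v(0)=\beta$ and $v(\pi/2)\le0$. So $\Theta$ stays in $[0,\pi/2)$, and
$$
v(\Theta(s))=\beta\exp\int_0^sv'(\Theta(u))\,du\tag{C5}
$$
decreases strictly to zero.

Put $s_l=\ln(q_l/q_n)$, so that $s_l-s_{l-1}=w_l+O(\zeta_l)$. The second relation in (C4) gives
$$
Z_L\le(1+o(1))\,Z_n\exp\big(-\tfrac12(1-\beta)s_L\big).
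$$
With (C3) and the two earlier regimes, this proves the $\limsup$ bound and the case $x=\infty$.

If $1<x<\infty$, then $L>n$ eventually and $s_L\to\ln x$. The first relation in (C4) is an Euler scheme for $\Theta$ whose step size and total error tend to zero. Since $v$ is smooth on $[0,\pi/2]$, the discrete Gronwall inequality gives $\max_{n\le l\le L}|\theta_l-\Theta(s_l)|\to0$. Summing the second relation and using (C5) yields
$$
Z_L/Z_n\to v(\Theta(\ln x))/\beta.
$$
Hence $\Lambda S\to\frac4\pi v(\Theta(\ln x))$.

### The maximizer

Under the stated condition on $L$, constant scalings in $[0,\bar\rho]$ realize every value $T/T_*\in(1,2]$. Letting this value decrease to $1$ shows that $\Lambda\max_\rho S\to4\beta/\pi$. Along any subsequence of maximizers with $T/T_*\to x\ne1$, the limit would be strictly smaller. Therefore $\sigma_w^2\rho^{*2}L\sim T_*$, which is the stated formula for $\rho^*$. ∎

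## References

[1] K. He, X. Zhang, S. Ren and J. Sun, Deep residual learning for image recognition, CVPR (2016).

[2] C. Szegedy, S. Ioffe, V. Vanhoucke and A. Alemi, Inception-v4, Inception-ResNet and the impact of residual connections on learning, AAAI (2017).

[3] K. Fischer, D. Dahmen and M. Helias, Field theory for optimal signal propagation in ResNets, arXiv:2305.07715.

[4] T. Liang and H. Tran-Bach, Mehler's formula, branching process, and compositional kernels of deep neural networks, arXiv:2004.04767.

[5] G. Yang and S. S. Schoenholz, Mean field residual networks: On the edge of chaos, NeurIPS (2017), arXiv:1712.08969.

[6] A. Daniely, R. Frostig and Y. Singer, Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity, NeurIPS (2016).

[7] D. Doshi, T. He and A. Gromov, Critical initialization of wide and deep neural networks through partial Jacobians: General theory and applications, arXiv:2111.12143.

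[8] S. Hayou, E. Clerico, B. He, G. Deligiannidis, A. Doucet and J. Rousseau, Stable ResNet, AISTATS (2021), arXiv:2010.12859.

[9] S. Hayou and G. Yang, Width and depth limits commute in residual networks, arXiv:2302.00453.

[10] S. Di Lillo, D. Marinucci, M. Salvi and S. Vigogna, Spectral complexity of deep neural networks, arXiv:2405.09541.

[11] K. Everett, Transforming rank: How architecture navigates the spectral pathologies of depth, arXiv:2607.14018.

[12] C. van Vreeswijk and H. Sompolinsky, Chaotic balanced state in a model of cortical circuits, Neural Comput. 10, 1321 (1998).

[13] D. A. Darling, The Galton–Watson process with infinite mean, J. Appl. Probab. 7, 455 (1970).

[14] R. Price, A useful theorem for nonlinear devices having Gaussian inputs, IRE Trans. Inf. Theory 4, 69 (1958).
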